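# Orderability Determines the Depth of Floating-Point State-Space Models

Claude

*Autonomous unpublished manuscript*

## Abstract

How many layers does a recurrent language model need to track a state? For diagonal state-space models that round at every step, algebra has identified the languages recognizable at some depth, but not the depth they require. This paper studies the task of tracking an arbitrarily long walk that stays within distance $R$ of the identity in a finitely generated group. Under nonnegative floating-point recurrences there is a dichotomy. If the group is left-orderable, two layers suffice for every $R$. Otherwise $\Omega(R)$ layers are necessary, whatever the width and the floating-point format. The lower bound also holds for fixed-precision causal transformers. As a consequence, star-free languages with $n$-state automata require $\Theta(n)$ layers in the worst case. We also determine which groups have bounded depth once negative multipliers are allowed.

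## 1 Introduction

Diagonal state-space models (SSMs) with nonnegative multipliers recognize every star-free language (Sarrof et al., 2024). Nowak, Cotterell and Boumasmoud (2026a) prove a converse that takes rounding into account. A nonnegative floating-point update preserves the order of the representable numbers, so each layer has an aperiodic monoid, and so does the wreath product of the layers. Their sequel gives the same bound for causal transformers (Nowak et al., 2026b).

These results let the depth depend on the language, whereas an architecture has a fixed number of layers. The known constructions spend a layer on each flip-flop or each level of temporal nesting (Sarrof et al., 2024; Alsmann et al., 2026). They leave open whether a few wide layers in a large format could recognize all star-free languages.

Existing depth bounds do not settle this. Shakerinava et al. (2026) show that $N$ complex diagonal layers track a finite group exactly when its derived length is at most $N$, but they compose updates as exact affine maps. Yang et al. (2024) obtain a depth hierarchy for hard attention from temporal logic. However, one numerical register holds a bounded counter of any range, and such counters already have unbounded logical depth (Brzozowski and Knast, 1978). The closest result for order-preserving dynamics is that of Higgins (1995): some aperiodic monoids divide no monoid of order-preserving maps of a finite chain. This rules out one layer. We know of no earlier bound beyond one layer in this setting.

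This paper shows that, for tracking walks in a group, the deciding property is *left-orderability*: the existence of a total order preserved by left multiplication (Theorem 3.1). Free groups and braid groups are orderable, so two layers track them although they are not solvable. By contrast, consider three bounded integer registers driven by the instructions

$$x:(u,v,w)\mapsto(u+1,-v,-w),\qquad y:(u,v,w)\mapsto(-u,v+1,1-w)\tag{1}$$

and their inverses. The group is solvable and the task is star-free. Yet the number of nonnegative layers must grow at least linearly with the range of the registers.

The upper bound turns rounding errors into arbitrary order-preserving maps, executed in real time. The lower bound uses a failure of orderability to hide one step of the walk from every coordinate of a layer at once. Each layer defeated in this way costs only a constant amount of radius.

## 2 Algebraic Preliminaries

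Maps act on the right and compose from left to right. A **chain** is a totally ordered set.

### 2.1 Walks and Their Languages

Fix a group $G$ with a finite generating set $\Sigma=\Sigma^{-1}$. Let $\|g\|$ be the word length of $g$, and let $B_R=\{g:\|g\|\le R\}$.

**Definition 2.1.** Let $w$ be a word whose letters are elements of $G$. Its **value** $[w]$ is their product. Its **radius** $\operatorname{rad}(w)$ is the largest $\|[v]\|$ over prefixes $v$ of $w$. The **walk language** of radius $R$ is

$$L_R(G)=\{w\in\Sigma^*:\ [w]=1,\ \operatorname{rad}(w)\le R\}.$$

An automaton is **counter-free** if $qw^j=q$ with $j\ge1$ implies $qw=q$. Counter-free automata recognize exactly the star-free languages (McNaughton and Papert, 1971). The natural automaton for $L_R(G)$ has the states $B_R$ and a sink. It is counter-free whenever $G$ is torsion-free.

### 2.2 Cascades and State-Space Models

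**Definition 2.2.** A **cascade** of depth $N$, width $m$ and range $s$ has $N$ layers. Each layer has at most $m$ coordinates, and each coordinate takes at most $s$ values. On reading a letter, every coordinate is updated by a self-map of its value set. This map is an arbitrary function of the letter and of the lower layers' states before the step. The cascade has an initial state and a set of accepting global states.

It is **ordered** if the value sets are chains and every update is order-preserving, meaning that $z\le z'$ implies $z\varphi\le z'\varphi$. It is **signed** if every update is order-preserving or order-reversing.

A partial order-preserving map of a finite chain extends to a total one. Send $z$ to the image of the largest point of the domain that is at most $z$, or to the minimum if there is none.

**Definition 2.3.** A **diagonal SSM** over a finite floating-point format updates each coordinate by

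$$z\mapsto \operatorname{fl}(\operatorname{fl}(az)+b),$$

where $\operatorname{fl}$ denotes rounding. The pair $(a,b)$ is an arbitrary function of the letter and of the updated states of the lower layers. Acceptance is a predicate on the final state. The SSM is **nonnegative** if always $a\ge0$.

This is the recurrence of Nowak et al. (2026a) with unrestricted wiring maps. As they do, we exclude NaNs and identify $\pm0$. Rounding is monotone, so every diagonal SSM is a signed cascade, and every nonnegative one is an ordered cascade. A decoder that also reads the last letter is covered by storing that letter in the first layer.

*Remark 2.4 (Transformers).* A fixed-precision causal transformer with left-to-right summation is an ordered cascade of the same depth; compare Nowak et al. (2026b). For each head, keep the running sums and the running maximum separately for each of the finitely many possible values of the query and of the normalizing constants. Their updates $z\mapsto\operatorname{fl}(z+b)$ and $z\mapsto\max(z,b)$ preserve order. The layer's output is a function of these coordinates and its current input.

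### 2.3 Orderable Groups

A group is left-orderable if and only if it has a right-invariant total order. This holds if and only if it acts faithfully on some chain by order-preserving bijections (see Deroin et al., 2014).

**Definition 2.5.** For a group $H$, let $\rho(H)$ be the normal subgroup of elements that act trivially in every action of $H$ on a chain by order-preserving bijections.

Placing chains side by side shows that $H/\rho(H)$ is the largest left-orderable quotient of $H$.

**Theorem 2.6 (Burns and Hale, 1972).** A group is left-orderable if and only if each of its nontrivial finitely generated subgroups has a nontrivial left-orderable quotient.

Thus a group that is not left-orderable contains a nontrivial finitely generated subgroup $H$ with $\rho(H)=H$.

## 3 The Orderability Dichotomy

**Theorem 3.1 (Dichotomy).** Let $G$ be a finitely generated group.

1. If $G$ is left-orderable, then for every $R$ a two-layer nonnegative diagonal SSM over some floating-point format recognizes $L_R(G)$.
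2. Otherwise there is a constant $C$, depending only on $G$ and $\Sigma$, such that every ordered cascade recognizing $L_R(G)$ has depth greater than $R/C$. In particular, this holds for nonnegative diagonal SSMs of every width and format.

### 3.1 The Upper Bound

Floating-point SSMs are as powerful as general ordered cascades, up to one layer.

**Theorem 3.2 (Simulation).** For every ordered cascade of depth $N$, there is a nonnegative diagonal SSM of depth $N+1$ whose state after each word determines the state of the cascade. Its multipliers are $1/4$ in the first layer and $1$ elsewhere. If the multiplier $-1$ is allowed, the cascade may also contain two-valued coordinates that are kept or flipped at each step.

*Proof.* See Appendix B. ∎

*Proof of Theorem 3.1(1).* By Theorem 3.2, one ordered layer is enough. Fernandes (1997) showed that injective partial order-preserving maps can be simulated by total ones, and we give the construction directly.

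Number $B_R$ as $1,\dots,k$ along a right-invariant order. Right multiplication by a letter is then a strictly increasing partial map of $\{1,\dots,k\}$. Let $Z=\{\frac12,1,\frac32,\dots,k+\frac12\}$. Extend the partial map to an increasing map $Z\to\mathbb R$ whose new values are not integers. Replace each non-integer value $t$ by $\lfloor t\rfloor+\frac12$, and clamp to $[\frac12,k+\frac12]$.

The result is an order-preserving self-map of $Z$. The state equals the position of the walk until the walk leaves $B_R$, and is a non-integer from then on. Start and accept at the number of the identity. ∎

### 3.2 Removing a Layer

We need one fact about groups and one about chains. The first is a form of Conrad's (1959) semigroup criterion for orderability.

**Lemma 3.3 (Finite certificates).** Let $g\in\rho(H)$. There is a finite set $U_g$ of words over $H$, all of value $g^{-1}$, such that every $P\subseteq H$ with $P\cup P^{-1}=H$ contains all the letters of some word in $U_g$.

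*Proof.* Fix such a $P$ and let $S$ be the monoid it generates. Put $h\preceq h'$ when $h'h^{-1}\in S$. This is a total preorder invariant under right multiplication, so $H$ acts on the chain of its equivalence classes. Since $g$ acts trivially, $g\preceq1$, that is, $g^{-1}\in S$.

So each $P$ contains the letters of some word of value $g^{-1}$. The sets $P$ form a closed subset of the compact space $\{0,1\}^H$, and containing the letters of a given word is an open condition. Take a finite subcover. ∎

**Lemma 3.4 (Words of minimal rank).** Let $F\subseteq G$ be finite, and let $T_r$ be the monoid of words over $F$ with value $1$ and radius at most $r$. Suppose the letters of $F$ act by order-preserving maps on $m$ chains of size at most $s$. There is a word $e\in T_r$ of length at most $ms^3|B_r|$ such that

$$zete=ze\qquad\text{for every point $z$ of every chain and every }t\in T_r.$$

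*Proof.* Start with the empty word $e$. As long as two distinct points in the image of $e$ on some chain are merged by a word of $T_r$, append a shortest such word to $e$. Its length is at most $s^2|B_r|$, since the triple formed by the two points and the prefix value cannot repeat along it. Each step reduces the total size of the images, so there are at most $ms$ steps.

At the end, for $t\in T_r$, the word $te$ maps the image of $e$ injectively into itself. An order-preserving permutation of a finite chain is the identity. ∎

The letters in the next lemma act by arbitrary order-preserving maps. They need not be invertible or satisfy any relation of the group. The important point is that the radius bound does not depend on $m$ or $s$.

**Lemma 3.5 (Hiding a step).** Let $H\le G$, and let $\Delta\subseteq\rho(H)$ be finite. There are a finite set $F\subseteq H$ and a constant $C_0$ with the following property. Whenever the letters of $F$ act by order-preserving maps on $m$ chains of size at most $s$, there are words $e$ and $w_g$ over $F$, for $g\in\Delta$, such that

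$$[e]=1,\qquad[w_g]=g,\qquad zew_g=ze\ \text{ for every point $z$ of every chain}.$$

These words have radius at most $C_0$ and length at most $C_0ms^3$.

*Proof.* Let $F$ consist of $\Delta$, the letters of the words in $U_g$ for $g\in\Delta$, and the inverses of all these elements. Choose $r$ to bound the norms of the elements of $F$ and the radii of the words in the sets $U_g$.

Apply Lemma 3.4 twice, obtaining $e'\in T_r$ and $e\in T_{2r}$. Define

$$w_g=e'\,g\,e.$$

This word has value $g$, radius at most $3r$, and length at most $2ms^3|B_{2r}|+1$.

Fix one chain and a point $\xi$ in the image of $e$. We must show $\xi w_g=\xi$. Put $\eta=\xi e'$, and let $\lambda=\eta t$, with $t\in T_r$, be the least point of the orbit $\eta T_r$. The choice of $e'$ gives $\lambda e'=\eta$.

Let $P=\{f\in F:\lambda f\ge\lambda\}$. If $f\in F\setminus P$, then

$$\lambda f^{-1}\ \ge\ \lambda f f^{-1}\ \ge\ \lambda.$$

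The first inequality holds because the letter $f^{-1}$ preserves order. The second holds because the two-letter word $ff^{-1}$ lies in $T_r$. Hence $P\cup P^{-1}=F$.

Apply Lemma 3.3 to $P\cup(H\setminus F)$. It gives a word $u\in U_g$ whose letters all lie in $P$. Each of them maps $\{z:z\ge\lambda\}$ into itself, so $\lambda u\ge\lambda$. Therefore

$$\xi w_g=\eta ge=\lambda e'ge\ \le\ \lambda ue'ge=\xi\,(e'\,t\,u\,e'\,g)\,e.$$

The word in parentheses has value $g^{-1}g=1$ and radius at most $2r$. By the choice of $e$, the right-hand side equals $\xi$.

Thus $\xi w_g\le\xi$. The same argument on the reversed chain gives $\xi w_g\ge\xi$. The auxiliary words $t$ and $u$ depend on the chain, but $w_g$ does not. ∎

*Remark 3.6 (Substitution).* Let $\theta$ be a morphism between free monoids. Feeding $\theta(a)$ in place of each letter $a$ turns a cascade into a cascade over the new alphabet with the same coordinates. It is ordered or signed if the original is. If the first layer starts in a state fixed by every $\theta(a)$, that layer can be deleted. If $\theta$ preserves values and each $\theta(a)$ has radius at most $c$, then

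$$\operatorname{rad}(\theta(v))\le\operatorname{rad}(v)+c.$$

### 3.3 The Lower Bound

We now iterate Lemma 3.5. The resulting nested words resemble those used for dot-depth by Brzozowski and Knast (1978).

**Proposition 3.7.** Let $H\le G$ be finitely generated with $\rho(H)=H$, and let $g_0\in H$. There is a constant $C$ with the following property. For every ordered cascade over $\Sigma$ of depth $N\ge1$, width $m$ and range $s$, two words with values $1$ and $g_0$ lead to the same global state. Both have radius at most $CN$ and length at most $(Cms^3)^N$.

*Proof.* Let $\Delta=\Delta^{-1}$ be a finite generating set of $H$ containing $g_0$. Apply Lemma 3.5, and spell each element of $F$ by a fixed word over $\Delta$. For every ordered layer over $\Delta$, we obtain words $e,w_g\in\Delta^*$ as in that lemma, of radius at most $C_1$ and length at most $C_1ms^3$. Here $C_1\ge1$ does not depend on the layer.

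We first treat cascades over $\Delta$. By induction on $N$, we find two words of radius at most $\|g_0\|+C_1N$ and length at most $(2C_1ms^3)^N$. For $N=0$, take the empty word and the letter $g_0$.

For $N\ge1$, choose $e$ and $w_g$ for the first layer, and put $\theta(g)=w_g$. After reading $e$, the first layer is in a state fixed by every $\theta(g)$. By Remark 3.6, the remaining layers form an ordered cascade of depth $N-1$ over $\Delta$. Let $v,v'$ be the two words for that cascade. Then $e\theta(v)$ and $e\theta(v')$ have the required values and bounds, and they lead to the same state in all $N$ layers.

For a cascade over $\Sigma$, first spell each element of $\Delta$ over $\Sigma$. This adds a constant to the radius and multiplies the length by a constant. ∎

*Proof of Theorem 3.1(2).* Choose $H$ by Theorem 2.6, and take $g_0\ne1$ in $H$. If $CN\le R$, exactly one of the two words of Proposition 3.7 belongs to $L_R(G)$. The cascade cannot distinguish them. ∎

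*Remark 3.8 (Growing width and precision).* Both words stay inside the ball, so the bound holds even if inputs are promised to do so. It also applies to models that grow with the input length. A model of depth $N\le R/C$ that is correct on all words of length at most $T$ must have $ms^3>T^{1/N}/C$. For an SSM with $p$-bit coordinates, $s\le2^p$. Thus width $T^{o(1)}$ and $o(\log T)$ bits do not suffice.

## 4 The Impact of the Arithmetic Model

Say that $G$ has **bounded depth** in a class of models if there is an $N$ such that every $L_R(G)$ is recognized by a model of that class with $N$ layers. Width and precision may depend on $R$. Theorem 3.1 settles the nonnegative floating-point regime. We turn to the other two regimes of Nowak et al. (2026a).

### 4.1 Signed Floating Point

**Theorem 4.1 (Signed floating point).** A finitely generated group has bounded depth for floating-point diagonal SSMs with signed multipliers if and only if it has a finite subnormal series in which every factor is left-orderable or an elementary abelian $2$-group.

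*Proof.* **Necessity.** Write $H^2$ for the subgroup generated by the squares in $H$. Put $G_0=G$ and $G_{j+1}=\rho(G_j^2)$. The factor $G_j/G_j^2$ is elementary abelian, and $G_j^2/G_{j+1}$ is left-orderable. It suffices to show that depth $N$ forces $G_N=1$.

Suppose $1\ne g_0\in G_N$, and put $\Delta_N=\{g_0\}$. Given a finite $\Delta_{j+1}\subseteq\rho(G_j^2)$, Lemma 3.5 supplies a finite $F_j\subseteq G_j^2$. Choose a finite $\Delta_j\subseteq G_j$ over which each element of $F_j$ has a spelling $a_1a_1\cdots a_ka_k$. Finally, spell $\Delta_0$ over $\Sigma$. None of these choices depends on a model.

In the first layer of a signed cascade over $\Delta_j$, each word $aa$ preserves order. So the spellings of $F_j$ preserve order, and Lemma 3.5 applies. By Remark 3.6, we can delete that layer and pass to the alphabet $\Delta_{j+1}$.

After $N$ steps no layer remains, and the empty word is indistinguishable from $g_0$. Substituting back gives two indistinguishable words with values $1$ and $g_0$. Their radius is bounded independently of the model. Hence depth $N$ fails for large $R$.

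**Sufficiency.** We use the coordinates of the Kaloujnine–Krasner embedding. Let $G=K_0\trianglerighteq\cdots\trianglerighteq K_l=1$ be the series. For each $j$, fix representatives $\bar g$ of the right cosets $K_{j-1}g$. Layer $j$ stores the class of $g\bar g^{-1}$ in $K_{j-1}/K_j$, where $g$ is the current position. The first $j$ layers then determine $K_jg$.

A letter $a$ multiplies the stored class on the right by $\bar g\,a\,\overline{ga}^{-1}$. This element depends only on $a$ and the lower layers. Only finitely many classes occur for $g\in B_R$.

If the factor is orderable, these classes form a finite chain on which the updates are partial order-preserving maps. If it is elementary abelian, they span a finite vector space over $\mathbb F_2$, and the updates flip coordinates. One further layer records whether the walk has left $B_R$. Theorem 3.2 gives an SSM of depth $l+2$. ∎

### 4.2 Unsigned Integers

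With wraparound arithmetic, the updates are exact affine maps $z\mapsto az+b$ of $\mathbb Z/2^p\mathbb Z$. The familiar solvability obstruction then returns.

**Proposition 4.2 (Unsigned integers).** A finitely generated group of bounded depth for diagonal SSMs over unsigned integers is solvable.

*Proof.* We show that one layer can be deleted by passing from a subgroup $H$ to its second derived subgroup $H''$. Affine updates are closed under composition, so the induction of Theorem 4.1 then shows that depth $N$ forces derived length at most $2N$.

Let $\Delta\subseteq H''$ be finite. Choose a finite $F=F^{-1}\subseteq H$ such that each $g\in\Delta$ is the value of an element of the second derived subgroup of the free group on $F$. Fix these expressions.

Given a layer over $F$, let $k\ge p$ be a multiple of the order of the group of invertible affine maps. Let $e$ be the $k$th power of the concatenation of all words $ff^{-1}$ with $f\in F$.

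On a coordinate where some letter has an even multiplier, $e$ acts as a constant. On every other coordinate, the letters act through a metabelian group. There $e$ acts trivially, and the word $f^{-1}(ff^{-1})^{k-1}$ acts as the inverse of $f$.

Use these words for the formal inverses in the expression for $g$, and append $e$. The resulting word $w_g$ has value $g$ and satisfies $zew_g=ze$ on both kinds of coordinate. The radii of $e$ and $w_g$ are bounded independently of $k$. ∎

## 5 Case Study: Star-Free Languages

### 5.1 Three Registers

Let $W$ be the group generated by the maps $x,y$ in (1), known as the Hantzsche–Wendt group. The following facts are classical.

**Lemma 5.1.** The translations in $W$ form the lattice $(2\mathbb Z)^3$, with coset representatives $1,x,y,xy$. The square of every other element is a nonzero translation along a coordinate axis. Moreover, $\rho(W)=W$.

*Proof.* The elements $x^2$, $y^2$ and $(xy)^2$ translate by $2$ along the three axes. They generate a normal subgroup whose quotient is the Klein four-group. An element outside this subgroup reflects two coordinates and shifts the third by an odd integer. This proves the first two claims.

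Let $X\in\{x^{\pm1}\}$ and $Y\in\{y^{\pm1}\}$. Both $XY$ and $YX$ reflect the first two coordinates. They shift the third by $+1$ and $-1$, respectively. Hence

$$(XY)^2(YX)^2=1.$$

Given a point $z$ in an order-preserving action, choose the signs so that $zX\ge z$ and $zY\ge z$. If either inequality were strict, the displayed product would move $z$ upward. So $x$ and $y$ fix every point. ∎

### 5.2 The Worst Case

**Theorem 5.2 (Linear depth).** Every language of an $n$-state counter-free automaton is recognized by a nonnegative floating-point diagonal SSM with $n$ layers. Conversely, there are such languages over four letters for which every ordered cascade has depth $\Omega(n)$.

*Proof.* **Lower bound.** Take $\Sigma=\{x^{\pm1},y^{\pm1}\}$. Let $K\le W$ consist of the translations whose coordinates sum to zero. Form the automaton with states $Kg$ for $g\in B_R$, together with a sink for transitions that leave this set. Start and accept at $K$.

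Write $g=\tau h$, with $\tau$ a translation and $h\in\{1,x,y,xy\}$. The coset $Kg$ is determined by $h$ and the coordinate sum of $\tau$. This sum is an integer of size $O(R)$ for $g\in B_R$, so there are $O(R)$ states.

By Lemma 5.1, $g^j\in K$ with $j\ge1$ implies $g\in K$. The same holds for every conjugate of $K$, so the automaton is counter-free. Among words of radius at most $R$, it accepts those of value $1$ and rejects those of value $x$. Proposition 3.7 gives depth $\Omega(R)$.

**Upper bound.** We refine sets of candidate states, as in the holonomy decomposition (Eilenberg, 1976), using one layer for each cardinality. For $r=n,\dots,1$, we construct an ordered cascade of depth $n-r$. Its state at time $t$ determines an $r$-element set $X_t$ containing the automaton's state, and $X_ta\subseteq X_{t+1}$ when $a$ is read. For $r=n$, take the whole state set.

Suppose the construction is done for some $r\ge2$. Consider the graph on $r$-element sets with an edge $X\xrightarrow{a}Xa$ whenever $|Xa|=r$. A closed path permutes its starting set, and hence fixes it pointwise by counter-freeness. We can therefore number the elements of each set so that edges within a strongly connected component preserve the numbers.

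Call a step a *drop* if $X_ta\ne X_{t+1}$. The new layer has one register, and one bit for each edge between distinct components.

- At a drop, it stores the number of an element of $X_{t+1}\setminus X_ta$ and clears the bits.
- At any other step, it sets the bit of the traversed edge, if that edge has one.

Initially the bits are clear, and the register names an element of $X_0$ other than the initial state. All updates are constants or identities, so they preserve order.

Between drops, each edge joining distinct components is used at most once, in topological order. The register and the bits therefore determine the number of the current image of the chosen element. That image is not the automaton's state. Removing it from $X_t$ gives the required sets of size $r-1$.

At $r=1$ we have an ordered cascade of depth $n-1$. Apply Theorem 3.2. ∎

**Corollary 5.3 (Depth hierarchy).** For every $N\ge1$, ordered cascades of depth $N+1$ recognize more languages than those of depth $N$. Nonnegative diagonal SSMs of depth $N+2$ recognize more than those of depth $N$.

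*Proof.* Suppose the first claim fails. The state of any $N+1$ ordered layers could then be computed by $N$ layers, by running one recognizer for each state in parallel. Repeating this would reduce every ordered cascade to depth $N$, contradicting Theorem 5.2. The second claim follows from Theorem 3.2. ∎

### 5.3 Comparing the Regimes

All groups in the table are torsion-free, so all the languages $L_R(G)$ are star-free. The entries give the required depth.

| Group | Nonnegative floating point | Signed floating point | Unsigned integers |
|---|---|---|---|
| Free of rank $\ge2$; braids on $\ge3$ strands | $\le2$ | $\le2$ | unbounded |
| Hantzsche–Wendt | $\Omega(R)$ | $\le2$ | $\le2$ |
| Kernel of $\mathrm{SL}_3(\mathbb Z)\to\mathrm{SL}_3(\mathbb Z/3\mathbb Z)$ | $\Omega(R)$ | unbounded | unbounded |

The groups in the first row are left-orderable (Dehornoy, 1994; Deroin et al., 2014) and not solvable.

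For the second row, one signed or integer layer executes (1) exactly within $B_{R+1}$. The image of the origin determines the group element, because by Lemma 5.1 no nontrivial element fixes a point. A second layer records an exit from $B_R$. Thus negative multipliers, which Grazzi et al. (2025) use to recover parity, also save arbitrarily many layers on star-free languages.

For the third row, Witte (1994) proved that every action of a finite-index subgroup of $\mathrm{SL}_3(\mathbb Z)$ on the real line by homeomorphisms factors through a finite group. Countable left-orderable groups are torsion-free and act faithfully on the line, so such a subgroup has no nontrivial orderable quotient. Its elementary abelian quotients are finite, since it is finitely generated. Every term of a series as in Theorem 4.1 therefore has finite index, and the series cannot reach $1$. The group is also not solvable.

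## 6 Conclusion

Monotone rounding limits which languages a recurrent model recognizes, and it also governs how many layers the model needs. For nonnegative floating-point SSMs, left-orderable groups need at most two layers, while all other groups need depth at least linear in the radius. No fixed depth covers the star-free languages, and the worst case is linear in the number of states. The choice of arithmetic matters even within this class: floating-point and wraparound arithmetic can each save arbitrarily many layers over the other.

## References

- Alsmann, E., Noori, L., and Lange, M. (2026). On the expressiveness of state space models via temporal logics. arXiv:2601.19467.
- Brzozowski, J. A. and Knast, R. (1978). The dot-depth hierarchy of star-free languages is infinite. *J. Comput. Syst. Sci.* 16.
- Burns, R. G. and Hale, V. W. D. (1972). A note on group rings of certain torsion-free groups. *Canad. Math. Bull.* 15.
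- Conrad, P. (1959). Right-ordered groups. *Michigan Math. J.* 6.
- Dehornoy, P. (1994). Braid groups and left distributive operations. *Trans. AMS* 345.
- Deroin, B., Navas, A., and Rivas, C. (2014). Groups, orders, and dynamics. arXiv:1408.5805.
- Eilenberg, S. (1976). *Automata, Languages, and Machines*, Vol. B. Academic Press.
- Fernandes, V. H. (1997). Semigroups of order-preserving mappings on a finite chain: a new class of divisors. *Semigroup Forum* 54.
- Fine, N. J. and Wilf, H. S. (1965). Uniqueness theorems for periodic functions. *Proc. AMS* 16.
- Grazzi, R., et al. (2025). Unlocking state-tracking in linear RNNs through negative eigenvalues. *ICLR*.
- Higgins, P. M. (1995). Divisors of semigroups of order-preserving mappings on a finite chain. *Int. J. Algebra Comput.* 5.
- Krieger, W. (1982). On the subsystems of topological Markov chains. *Ergodic Theory Dynam. Systems* 2.
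- McNaughton, R. and Papert, S. (1971). *Counter-Free Automata*. MIT Press.
- Nowak, F., Cotterell, R., and Boumasmoud, R. (2026a). An algebraic view of the expressivity of recurrent language models. arXiv:2606.01765.
- Nowak, F., Cotterell, R., and Boumasmoud, R. (2026b). A compositional theory of causally masked transformers. arXiv:2607.26988.
- Sarrof, Y., Veitsman, Y., and Hahn, M. (2024). The expressive capacity of state space models: a formal language perspective. *NeurIPS*.
- Shakerinava, M., Khavari, B., Ravanbakhsh, S., and Chandar, S. (2026). The expressive limits of diagonal SSMs for state-tracking. arXiv:2603.01959.
- Witte, D. (1994). Arithmetic groups of higher $\mathbb Q$-rank cannot act on 1-manifolds. *Proc. AMS* 122.
- Yang, A., Chiang, D., and Angluin, D. (2024). Masked hard-attention transformers recognize exactly the star-free languages. *NeurIPS*.

## A Limitations

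The upper bounds use unrestricted position-wise maps and very large formats. They make no claim about training or about standard hardware formats. Some growth of the format is unavoidable, since a fixed format, depth and alphabet allow only finitely many languages. For transformers, only the lower bounds are proved.

All results assume step-by-step evaluation. Remark 3.8 does not cover an arbitrary constant multiple of $\log T$ bits. For unsigned integers, Proposition 4.2 gives a necessary condition only.

## B Proof of the Simulation Theorem

We use binary floating point with $p$ significant bits, rounding to nearest, and an exponent range containing $[-p,p]$. We choose $p$ last. Let $O_n$ be the monoid of order-preserving maps of $\{0,\dots,n-1\}$. Every $\varphi\in O_n$ satisfies $\varphi^{n+1}=\varphi^n$, because its orbits are monotone.

The first lemma uses the familiar device of rounding by adding and subtracting a large constant. Nowak et al. (2026a) use clamping in a similar way to obtain a ReLU.

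**Lemma B.1 (Programs of additions).** For each $n$ there is a $K\ge1$ such that, for all large $p$, every $\varphi\in O_n$ is the restriction of a composition of $K$ maps $z\mapsto\operatorname{fl}(z+b)$.

*Proof.* Put $M=2^{p-1}$. The representable numbers in $[M/2,M]$ are the multiples of $\frac12$, and those in $[M,2M]$ are the integers. Let $z$ and $i$ be integers in $[0,2n]$. Add to $z$, rounding each time, the six numbers

$$\tfrac58-i-1,\quad M,\quad -M,\quad i+\tfrac34,\quad \tfrac32M,\quad-\tfrac32M.$$

For large $p$, only the second and fifth additions are inexact. After the third, the value is $z-i$ if $z>i$, and $z-i-\frac12$ otherwise. After the fourth, it is $z+\frac34$ or $z+\frac14$. The result is thus $z+1$ if $z>i$, and $z$ otherwise.

Now replace $\frac58$ by $\frac38$ and $\frac34$ by $\frac14$. After the fourth addition the value is $z-\frac34$ or $z-\frac14$. The result is $z-1$ if $z>i$, and $z$ otherwise.

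These two programs widen or narrow the gap above $i$ by one. For $i=n-2,\dots,0$, use them to change that gap from $1$ to $(i+1)\varphi-i\varphi$. Finally add the image of $0$ under $\varphi$. Between programs, all values stay in $[0,2n]$. Pad with additions of $0$ to a common length. ∎

A layer performs only one addition per letter, so these programs must be batched. A nonnegative SSM has no periodic clock to delimit the batches. We use Krieger's (1982) marker construction instead.

**Lemma B.2 (Real-time execution).** For each $n$ there is a window length $\Lambda$, independent of $p$, with the following property for all large $p$. Given a stream $\varphi_1,\varphi_2,\dots$ in $O_n$, one can choose an addend at each step from the last $\Lambda$ entries alone. If the accumulator starts at $q\in\{0,\dots,n-1\}$, its value at time $t$ and the last $\Lambda$ entries determine $q\varphi_1\cdots\varphi_t$.

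*Proof.* Extend $\varphi_1,\dots,\varphi_t$ by identities in both directions. Let $\ell=(n+2)K$. The *context* of position $j$ is the word of $\ell$ entries ending at $j$. Call $j$ *periodic* if its context has least period $\pi\le K$, and call the last $\pi$ entries its *root*. A root is not a proper power, so its rotations are distinct.

Consecutive periodic positions have the same least period. Indeed, their contexts overlap in at least $2K$ entries. By Fine and Wilf (1965), the overlap has as a period the greatest common divisor of the two periods, and hence so do both contexts.

*Cuts.* Call $j$ a *cut* if it is not periodic, or if its root is lexicographically least among its rotations. Any $K$ consecutive positions contain a cut. At a cut $j$, let $\gamma_j$ be the product of the entries after the previous cut, up to $j$. Elsewhere let $\gamma_j$ be the identity.

Suppose $j$ is a cut and $j-K,\dots,j$ are all periodic. Then the previous cut is $j-\pi$, and $\gamma_j$ is the product of the root. The context ends in $n+1$ copies of the root, and $\gamma_j^{n+1}=\gamma_j^n$. So the stream has the same prefix product at $j-\pi$ and at $j$. We redefine $\gamma_j$ to be the identity at all such cuts.

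The product of all the $\gamma_j$ is still $\varphi_1\cdots\varphi_t$. Every nontrivial $\gamma_j$ now lies within distance $K$ of a nonperiodic position.

*Marks.* List the finitely many possible nonperiodic contexts. In round $i$, mark each position that has the $i$th context and has no mark from an earlier round within distance $K$. Two positions with the same nonperiodic context are more than $K$ apart. Hence all marks are more than $K$ apart, and every nonperiodic position is within distance $K$ of a mark.

Assign each nontrivial $\gamma_j$ to its nearest mark, breaking ties to the left. That mark is within distance $2K$, and the assignment preserves order. Let $\mu_k$ be the ordered product assigned to mark $k$. The product of the $\mu_k$ is $\varphi_1\cdots\varphi_t$.

*Schedule.* There is a $D$, depending only on $n$, such that the entries within distance $D$ of $k$ determine whether $k$ is marked and the value of $\mu_k$. Run the program for $\mu_k$ at times $k+D+1,\dots,k+D+K$, and add $0$ at all other times. These intervals are disjoint and consist of positive times. Each addend depends only on the last $\Lambda=2D+K+1$ entries.

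At time $t$, the last $\Lambda$ entries determine all the addends that would follow if the stream continued with identities. Only finitely many are nonzero. Applying them to the current accumulator yields $q\varphi_1\cdots\varphi_t$. ∎

*Proof of Theorem 3.2.* Call a model *windowed* if its updates may also depend on a fixed number of recent letters, with the input padded on the left by blanks. We claim that every windowed ordered cascade of depth $N$ is simulated by a windowed SSM of depth $N$ with all multipliers $1$. Here simulation means that the SSM's state and window determine the cascade's state.

We induct on $N$, the case $N=0$ being trivial. Take $\Lambda$ from Lemma B.2, large enough for all coordinates of the top layer. Consider the state that the lower $N-1$ layers had $\Lambda$ steps ago, or their initial state if fewer steps have elapsed. This is the state of another windowed ordered cascade, which reads the input with delay $\Lambda$ and idles on blanks. By induction, $N-1$ SSM layers simulate it.

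The delayed state and a sufficiently long window determine the current state of the lower layers. They also determine the last $\Lambda$ maps applied to each top coordinate. Lemma B.2 therefore simulates each top coordinate by one accumulator in layer $N$. A coordinate that is kept or flipped is simulated directly by $z\mapsto\pm z$, starting from $1$. This proves the claim, with a window length $\Lambda'$ independent of $p$.

It remains to supply the window by one extra bottom layer. For each letter, start a coordinate at $0$ and update it by

$$z\mapsto\operatorname{fl}(\operatorname{fl}(z/4)+\beta_t),$$

where $\beta_t\in\{0,1\}$ indicates that letter at time $t$. Each step introduces an error of at most $2^{1-p}$. The state is therefore within $2^{2-p}$ of $\sum_{j\ge0}\beta_{t-j}4^{-j}$.

If two histories differ within their last $\Lambda'$ entries, these sums differ by at least $\frac23\,4^{1-\Lambda'}$. For $p\ge2\Lambda'+2$, this exceeds twice the error, so the first layer determines the window. Choose $p$ at least this large, and large enough for every use of Lemma B.1. ∎
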